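# Unpooling Networks Are Universal Parallel Samplers of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which graph distributions a small network of unpooling and message-passing layers can generate. For connected $N$-node graphs of polylogarithmic degree, networks with polylogarithmically many parameters generate, up to negligible error, exactly the distributions that a parallel algorithm can sample in polylogarithmic time and near-linear work. The degree condition is necessary. We also show that $O(\log N)$ unpooling layers can enforce any property of bounded-degree graphs that holds for paths and has certificates checkable in near-linear time, without losing any connected graph that has the property. Finally, we prove a depth–width law with the sharp exponent $\log_3 6$. At the smallest possible depth, a random symmetric chain already requires features of about $N^{0.63}$ bits.

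## 1 INTRODUCTION

Generative models for molecules and other sparse graphs should be local, fast and small. They must also capture global constraints and long-range dependence. Coarse-to-fine generation tries to meet both demands by repeatedly enlarging a small graph.

The unpooling layer of Guo, Zou and Lerman (2022) is a basic operation of this kind. It replaces some nodes by two children, which must be adjacent or share a neighbor, and distributes the old edges among the children. Those authors prove that the layer preserves connectivity. They also prove that every connected $N$-node graph arises from a 3-node graph through $\lceil\log_2(N/3)\rceil$ layers. In this result, however, the layers are chosen separately for each target graph. A generator has to represent a whole distribution with one set of parameters, and each of its decisions sees only a few features.

It is not clear that such a generator can do much. Unpooling never deletes a node or an edge, so any auxiliary structure must become part of the output. If the output is a tree, every intermediate graph is a tree and has a one-node communication bottleneck. Moreover, a coarse node cannot store the edges of the many nodes that it represents. We show that, together, these obstacles cost only polylogarithmic factors.

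### 1.1 Related Work

**Growing graphs.** Bergmeister et al. (2024) learn to invert the contraction of connected clusters and analyze the cost of sampling. Mertzios et al. (2021) study centrally computed growth schedules for one given graph, with edge deletions allowed. Woods et al. (2013) grow computable shapes in polylogarithmic time by local rules that can move and delete material. These works do not characterize the distributions of a graph generator.

**Expressivity and validity of graph generators.** Limitations are known for edge-independent models (Chanpuriya et al., 2021) and for graph diffusion models (Wang et al., 2025). Madeira et al. (2024) enforce properties that are closed under edge deletion by a projection step. Ghafoor and Akutsu (2026) generate the graphs within edit distance $d$ of a given graph by ReLU networks of size $O(N^2d)$. Loukas (2020) derives depth–width bounds for message passing on a fixed graph from communication complexity. Our lower bounds use the standard rectangle argument of that field, with a cut that depends on the random run.

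**Neural networks and parallel computation.** The closest results in spirit show that transformers (Sanford et al., 2024) and diffusion language models (Yang et al., 2025; Jiang et al., 2025) simulate parallel algorithms. Those models have global communication and a workspace separate from the output. An unpooling network has neither. We also borrow the verification of a guessed computation by sorting (Gurevich and Shelah, 1989) and the use of a default output for invalid certificates (Cook and Reckhow, 1979).

### 1.2 This Work

Our contributions are as follows.

- **Universality.** On connected graphs of polylogarithmic degree, small unpooling networks and efficient parallel samplers have the same power. The equivalence fails for every larger degree bound.
- **Validity.** We extend the connectivity and expressivity guarantees to all efficiently certifiable properties of bounded-degree graphs that hold for paths, still at logarithmic depth.
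- **Depth and width.** We find the exact exponent of the tradeoff for symmetric chains. We also show that universality depends on allowing two children to be nonadjacent. Without this option, the required size rises from polylogarithmic to polynomial.

### 1.3 Structure of the Rest of the Paper

Section 2 defines the model and outlines the construction. Section 3 states the theorems, and §4 discusses their scope. The supplementary materials contain the proofs.

## 2 METHODOLOGY

### 2.1 Unpooling Networks

**Notation.** Logarithms are in base 2 unless indicated, and $N$ is sufficiently large. Let $\mathcal G(N,\Delta)$ be the set of connected $N$-node graphs of maximum degree at most $\Delta$, with node labels of $\operatorname{polylog}N$ bits. We identify isomorphic labeled graphs. Let $P_N$ be the path with blank labels. Errors are measured in total variation, and *negligible* means $N^{-\omega(1)}$.

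A network of *width* $W$ keeps $W$-bit features $x_v$ on nodes and $w_{uv}$ on edges. An edge feature may have a separate part for each end. The network starts from one node and applies $T$ layers of two kinds.

**Message layer.** Each edge redraws its feature from a distribution determined by $x_u,x_v,w_{uv}$. Each node then redraws its feature from a distribution determined by $x_v$ and
$$\bigoplus_{u\sim v}\psi(x_u,x_v,w_{uv}).$$
Here $\oplus$ is an associative and commutative operation on $W$-bit strings, with an identity. All draws are independent.

**Unpooling layer.** The feature $x_v$ determines whether $v$ has one or two children, their features, and whether two children are joined by an *intra-link*. The features $x_u,x_v,w_{uv}$ determine a nonempty set of *inter-links* between the children of $u$ and those of $v$. New edges receive features by the same rules. Two children of a node must be adjacent or have a common neighbor. A run that violates this *connectivity rule* outputs a failure symbol.

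The output is the last graph, with labels read from a fixed field of the node features. The *depth* $L$ is the number of unpooling layers. When the rules are Boolean circuits with fair coins, the *size* is their total number of gates, including inputs. In particular, the size is at least $\max(W,T)$. A gate takes a constant number of ReLU or leaky ReLU units, so size measures the number of parameters.

**Relation to the original layer.** The random choices of Guo et al. can be made in a preceding message layer. Their choice of a shared neighbor is a maximum over random scores, and their 3-node start costs two unpooling layers. Our model thus covers their architecture at finite precision, with skip connections that supply independent noise to each node and a shared latent vector that fits in a feature.

Our universal constructions use much less. Call a network *plain* if:

- it has no edge features;
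- it aggregates by bitwise OR, which is a thresholded sum, and its messages depend only on the sender;
- it never splits two adjacent nodes in one layer and never violates the connectivity rule.

A plain unpooling layer uses only Steps 1 and 2a–2c of Guo et al., with hard decisions. If these are replaced by softmax decisions with logit gap $\lambda$, a union bound gives an extra error of $O(L\Delta N e^{-\lambda})$ for outputs in $\mathcal G(N,\Delta)$.

### 2.2 Simulating a Parallel Sampler

An *efficient parallel algorithm* is a concurrent-read, concurrent-write PRAM with $N\operatorname{polylog}N$ processors and memory cells that runs for $\operatorname{polylog}N$ steps. Words have $\operatorname{polylog}N$ bits. The processors share a transition circuit of polylogarithmic size, which may use fair coins and may depend on $N$.

The simulating network works in four steps.

**Step 1. Computing on a shallow tree.** The leaves of a star act as processors. Splitting a central node according to address bits brings messages together. The network samples a graph and computes instructions for growing it. Every delivered message leaves a pendant path behind.

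**Step 2. Reusing the leftover nodes.** The pendant paths become carriers of the instructions, one for each small cell of the target graph.

**Step 3. Growing the graph of cells.** The center unfolds into the adjacency graph of the cells. We choose the order so that the nodes representing several cells always induce a forest. Short instructions then determine every edge, even when the target is an expander.

**Step 4. Unfolding the cells.** Each carrier becomes part of its cell, so no auxiliary node remains.

## 3 THEORETICAL GUARANTEES

### 3.1 Guarantee of Universality

**Theorem 3.1.** *Let $\Delta\le\operatorname{polylog}N$, and let $\mu_N$ be distributions on $\mathcal G(N,\Delta)$. The following are equivalent.*

1. *An efficient parallel algorithm samples $\mu_N$ with negligible error.*
2. *Unpooling networks of size $\operatorname{polylog}N$ generate $\mu_N$ with negligible error.*

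*The networks can be taken to be plain. For any constant $a$, the error added in passing from an algorithm to a network can be made at most $2^{-\log^aN}$.*

The competing algorithm may delete edges, sort globally and use auxiliary graphs unrelated to its output. None of this gives it more than a polylogarithmic advantage.

For example, fix $d\ge3$ with $dN$ even. Sorting random keys produces a random pairing of half-edges. The resulting graph is simple and connected with probability bounded away from zero (see Wormald, 1999). Running $\log^2N$ trials shows that a network with $\operatorname{polylog}N$ parameters generates the random connected $d$-regular graph with negligible error.

The degree condition cannot be relaxed.

**Theorem 3.2.** *For $4\le\Delta\le N$, there is a distribution on trees in $\mathcal G(N,\Delta)$ that an efficient parallel algorithm samples exactly, but for which every network with error at most $1/2$ has $WT=\Omega(\Delta)$.*

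### 3.2 Guarantee of Validity at Logarithmic Depth

The *range* of a network is the set of its possible outputs.

**Theorem 3.3.** *Fix $\Delta\ge2$. Suppose that membership in $\mathcal C_N\subseteq\mathcal G(N,\Delta)$ can be recognized in nondeterministic time $N\operatorname{polylog}N$. Then there are plain networks with $O(\log N)$ layers and size $\operatorname{polylog}N$ whose range is exactly $\mathcal C_N\cup\{P_N\}$.*

*Conversely, given a network of polylogarithmic size, the members of $\mathcal G(N,\Delta)$ in its range can be recognized in nondeterministic time $N\operatorname{polylog}N$.*

View the coins as a latent code. If $P_N\in\mathcal C_N$, every code decodes to a valid graph and every valid graph has a code. Examples include planarity, 3-colorability, having a Hamiltonian path, having a nontrivial automorphism, and any conjunction of these.

### 3.3 The Tradeoff Between Depth and Width

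For even $N$, let $\sigma_N$ be the distribution of the path labeled $y_1\cdots y_{N/2}\,y_{N/2}\cdots y_1$, where the $y_i$ are independent fair bits. Put $\gamma=\log_36\approx1.631$.

**Theorem 3.4.**

*(a) Every network that generates $\sigma_N$ with error at most $1/2$ satisfies*
$$WT\,2^L=\Omega(N^\gamma).$$

*(b) For $N=2\cdot3^k$ and $1\le j\le k$, some network generates $\sigma_N$ exactly with*
$$L\le\gamma\log N-j+O(\sqrt{\log N}),\qquad W\le2^{\,j+O(\sqrt{\log N})},\qquad T=L+2.$$

*(c) If a network as in (a) always joins two children by an intra-link, then $WT=\Omega(N)$ at every depth.*

All three parts allow arbitrary local rules. At the depth in the expressivity theorem of Guo et al., we have $2^L=O(N)$, so (a) gives $WT=\Omega(N^{\log_32})$. More generally, let $1\le c\le\gamma$ and $T=N^{o(1)}$. Along $N=2\cdot3^k$, the optimal width at depth $(c+o(1))\log N$ is $N^{\gamma-c+o(1)}$. Part (c) shows that networks which only invert edge contractions are not universal.

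## 4 CONCLUSION AND LIMITATIONS

On connected graphs of polylogarithmic degree, local unpooling can reproduce any efficient parallel generator. For this it needs nonadjacent children, and more layers than are required merely to reach $N$ nodes.

Our results concern representation and do not show that training finds the networks. The constants and polylogarithmic factors are large. Theorem 3.3 concerns the range only, and its networks may put most of their mass on $P_N$. The lower bounds assume finite precision and do not cover a skip connection that gives every node access to a long shared latent vector. We do not know whether depth $O(\log N)$ always suffices in Theorem 3.1.

## References

- A. Bergmeister, K. Martinkus, N. Perraudin, R. Wattenhofer (2024). Efficient and scalable graph generation through iterative local expansion. arXiv:2312.11529.
- S. Chanpuriya, C. Musco, K. Sotiropoulos, C. Tsourakakis (2021). On the power of edge independent graph models. *NeurIPS*.
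- G. Chartrand, A. Polimeni, M. Stewart (1973). The existence of 1-factors in line graphs, squares, and total graphs. *Indag. Math.*
- S. Cook, R. Reckhow (1979). The relative efficiency of propositional proof systems. *J. Symbolic Logic*.
- M. Ghafoor, T. Akutsu (2026). ReLU networks for exact generation of similar graphs. arXiv:2604.05929.
- A. Goldberg, S. Plotkin, G. Shannon (1988). Parallel symmetry-breaking in sparse graphs. *SIAM J. Discrete Math.*
- Y. Guo, D. Zou, G. Lerman (2022). An unpooling layer for graph generation. arXiv:2206.01874.
- Y. Gurevich, S. Shelah (1989). Nearly linear time. *Logic at Botik*.
- J. JáJá (1992). *An Introduction to Parallel Algorithms*. Addison-Wesley.
- H. Jiang, N. Haghtalab, L. Chen (2025). Diffusion language models are provably optimal parallel samplers. arXiv:2512.25014.
- A. Loukas (2020). What graph neural networks cannot learn: depth vs width. arXiv:1907.03199.
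- M. Luby (1986). A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*
- M. Madeira, C. Vignac, D. Thanou, P. Frossard (2024). Generative modelling of structurally constrained graphs. arXiv:2406.17341.
- G. Mertzios, O. Michail, G. Skretas, P. Spirakis, M. Theofilatos (2021). The complexity of growing a graph. arXiv:2107.14126.
- D. Nassimi, S. Sahni (1981). Data broadcasting in SIMD computers. *IEEE Trans. Comput.*
- C. Sanford, D. Hsu, M. Telgarsky (2024). Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.
- X. Wang et al. (2025). Do graph diffusion models accurately capture and generate substructure distributions? arXiv:2502.02488.
- D. Woods et al. (2013). Active self-assembly of algorithmic shapes and patterns in polylogarithmic time. *ITCS*.
- N. Wormald (1999). Models of random regular graphs. *Surveys in Combinatorics*.
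- C. Yang et al. (2025). On powerful ways to generate: autoregression, diffusion, and beyond. arXiv:2510.06190.

# SUPPLEMENTARY MATERIALS

Section A constructs short instructions for growing a graph. Section B builds the network that computes and follows them. Section C proves the theorems.

We use two standard facts about parallel algorithms.

**(F1)** Sorting, prefix computations, the fast Fourier transform, spanning forests, and rooting a forest with its depths and subtree sizes all have efficient deterministic parallel algorithms (JáJá, 1992). So do maximal independent set and $(D+1)$-coloring in graphs of maximum degree $D\le\operatorname{polylog}N$ (Goldberg et al., 1988).

**(F2)** One step of a PRAM with $P=2^k$ processors and memory cells can be simulated by $P$ machines in $O(\log^2P)$ rounds. In each round, the machines exchange data across a single hypercube dimension that is fixed in advance (Nassimi and Sahni, 1981).

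## A POOLING SEQUENCES AND BLUEPRINTS

A *step* merges disjoint pairs of nodes, each pair at distance at most two, and removes loops and repeated edges. It is *separated* if no edge joins two different pairs. Empty steps are allowed. In a successful run, each unpooling layer is the inverse of a step.

### A.1 Pooling Trees

Part (b) of the next lemma is known (Chartrand et al., 1973; Guo et al., 2022). We include a proof that is visibly parallel.

**Lemma A.1.** *(a) A step turns a tree into a tree. (b) In a rooted tree, one step can pair all nodes except possibly the root.*

*Proof.* (a) Perform the merges one at a time. Distances do not increase, so each merge removes one node and at least one edge. It also preserves connectivity.

(b) Call a node odd if its subtree has odd size. At each node $u$, pair the odd children with each other. If one is left over, pair it with $u$. This happens exactly when $u$ is not odd. Thus every non-root node is used exactly once, and the root at most once. ∎

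### A.2 Tame Sequences

Consider a sequence of steps $H=H_0,H_1,\dots,H_q$ that ends in a single node. Regard the nodes of $H_t$ as sets of vertices of $H$, and call a node *large* if it has more than one vertex. The sequence is *tame* if all its steps are separated and the large nodes of every $H_t$ induce a forest.

A *forest move* chooses a set of nodes that contains all large nodes and induces a forest, and contracts each tree of this forest.

**Lemma A.2.** *Suppose that $H$ has at most $N$ vertices and that $f$ forest moves reduce it to one node. Then $H$ has a tame sequence of length $2f\lceil\log N\rceil$. If $f$ and the degree of $H$ are polylogarithmic, the sequence can be computed efficiently in parallel from the moves.*

*Proof.* Apply Lemma A.1(b) to each tree of a move $\lceil\log N\rceil$ times. By Lemma A.1(a), the image of the chosen set always induces a forest, and it contains all large nodes. To make a step separated, properly 2-color the forest that it produces and merge the pairs in two steps according to their colors. Fact (F1) gives the algorithm. ∎

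**Lemma A.3.** *Let $H$ be connected, with at most $N$ vertices and maximum degree at most $D$, where $2\le D\le\operatorname{polylog}N$.*

*(a) At most $D(D+1)$ forest moves reduce $H$ to one node.*

*(b) With probability at least $1/2$, an efficient parallel algorithm finds $O(D^3\log^2N)$ forest moves that do so.*

*Proof.* Properly color $H$ with $D+1$ colors and process one color per stage. The vertices absorbed so far form nodes called *hubs*, which are pairwise nonadjacent. Initially there are no hubs. The unabsorbed vertices of the current color are called *connectors*. They are pairwise nonadjacent, and each is adjacent to at most $D$ hubs.

Each move uses all hubs together with a set $F$ of connectors, and its contracted trees become the new hubs. These are again pairwise nonadjacent. The number of hubs adjacent to a remaining connector cannot increase. A stage ends when all its connectors are absorbed. After the last stage every node is a hub, so connectivity implies that only one node remains.

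(a) Choose $F$ maximal such that $F$ and the hubs induce a forest. A connector left out has two neighbors in the same tree, so its number of adjacent hubs decreases. A connector adjacent to at most one hub is never left out. Hence each stage takes at most $D$ moves.

(b) Call a connector *live* if it is adjacent to at least two hubs. Once no connector is live, one more move finishes the stage. We divide the earlier moves into epochs. An epoch starts with $m$ live connectors and ends when at most $m/2$ remain live.

At the start of an epoch, give each hub $h$ a weight $w(h)$ equal to its number of live neighbors. Add weights when hubs merge. Throughout the epoch, the total weight is at most $Dm$, and $w(h)$ is at least the number of live neighbors of $h$.

Before each move, order the hubs by weight, breaking ties arbitrarily. For a live connector $e$, let $\operatorname{top}(e)$ be its highest adjacent hub. Let $\operatorname{low}(e)$ be the set of its other adjacent hubs, and let $h_e$ be the highest of these. We select connectors in the manner of Luby (1986). Activate each live $e$ independently with probability $\rho_e$, the power of two satisfying
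$$\frac1{4Dw(h_e)}<\rho_e\le\frac1{2Dw(h_e)}.$$
Put $e$ in $F$ if it is active and $\operatorname{low}(e)$ is disjoint from $\operatorname{low}(e')$ for every other active $e'$.

This is a forest move. Indeed, for each $e\in F$, orient the edges from $\operatorname{low}(e)$ to $e$ and from $e$ to $\operatorname{top}(e)$. Every outdegree is at most one, so any cycle would be directed. But hubs strictly increase along directed paths.

A hub $h$ lies in at most $w(h)$ sets $\operatorname{low}(e')$, and each such $e'$ has $\rho_{e'}\le1/(2Dw(h))$. A union bound over the hubs in $\operatorname{low}(e)$ gives $\Pr(e\in F)\ge\rho_e/2$.

Consider the potential $\Phi=\sum_hw(h)\log w(h)$, with $0\log0=0$. It lies in $[0,Dm\log(Dm)]$. For $e\in F$, the hubs $h_e$ are distinct, and each is merged with a hub of at least its own weight. Thus the move increases $\Phi$ by at least $\sum_{e\in F}w(h_e)$. While the epoch lasts, the conditional expectation of this sum is at least
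$$\frac m2\cdot\frac1{8D}=\frac m{16D}.$$
An epoch therefore has at most $16D^2\log(Dm)$ moves in expectation.

There are $O(\log N)$ epochs per stage and $D+1$ stages, so the expected total is $O(D^3\log^2N)$. Stop after twice this bound and apply Markov's inequality. Each move can be computed using (F1). ∎

### A.3 Cells and Blueprints

Let $G\in\mathcal G(N,\Delta)$, where $\Delta\ge2$ and $N\ge\Delta^7$. Choose a maximal set of *centers* at pairwise distance at least 7. Assign each vertex to a nearest center, breaking ties by a fixed order of the centers.

Each resulting *cell* contains the ball of radius 3 about its center. It also contains a shortest path from each of its vertices to the center. Its radius is at most 6, so it has at most $\Delta^7$ vertices. Let $H$ be the adjacency graph of the cells. It is connected, has $p\ge N/\Delta^7$ vertices, and has degree at most $D=\Delta^8$. Number the cells $0,\dots,p-1$ and fix a proper $(D+1)$-coloring of $H$.

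Let $H^+$ be obtained by attaching to each vertex of $H$ a pendant path of three new nodes.

**Lemma A.4.** *A sequence of $\Delta^7(D+1)$ separated steps turns $G$ into $H^+$.*

*Proof.* Within a cell, first merge the vertices at distance 1 from the center, one at a time. Next merge those at distance 2 into a second node. Finally merge all vertices at distance at least 3 into a third node, in order of distance. Break ties by vertex number. All three sets are nonempty, because $G$ is connected and $N>1+\Delta+\Delta^2$.

A merge among vertices at distance 1, 2 or 3 has a common neighbor in the preceding layer. A vertex at greater distance is adjacent to the node that absorbs it. So all merges are allowed.

Edges that leave the cell start at distance at least 3 from its center. Hence the result is $H^+$. Process one color at a time, with one merge per cell in each step. These steps are separated. ∎

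Now fix a tame sequence $H_0,\dots,H_q$. Name each node by its smallest cell, and root the forest of large nodes in each $H_t$. Give each node of $H_t$ a *list*:

- A node consisting of one cell lists all its neighbors, of which there are at most $D$.
- A large node lists its parent in the forest, if it has one.

Two nodes of $H_t$ are adjacent exactly when one lists the other. For $t\ge1$, the *instruction* of a node of $H_t$ consists of the names and lists of its one or two children in $H_{t-1}$.

The *record* of a cell contains:

- its number and color;
- its vertices, with their labels, adjacency lists in $G$, and distances to the center;
- for each $t$, the name and instruction of the node of $H_t$ that contains the cell.

The collection of all records is a *blueprint of length $q$* for $G$. If $\Delta$ and $q$ are polylogarithmic, so is the length of each record.

The path $P_N$ has an explicit blueprint of every length $q\ge2\lceil\log N\rceil$. Take centers at positions $0,7,14,\dots$, so that $H$ is a path. Then merge dyadic intervals, treating alternate pairs in separate steps. For polylogarithmic $q$, a circuit of polylogarithmic size computes each record from its cell number.

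## B DETAILS OF THE GENERATOR

An *oblivious sampler* has $n=2^k$ machines, and machine $i$ starts in state $i$. In round $r=1,\dots,R$, it sends its state to machine $\pi_r(i)$, where $\pi_r$ is a fixed permutation. It then computes a new state from its old state, the state received, the OR of the first bits of all states, and fair coins. The permutations and updates are computed by circuits of size at most $s$. The sampler *outputs a blueprint* if, at the end, machine $i$ holds the records of the cells congruent to $i$ modulo $n$.

**Proposition B.1.** *Suppose that an oblivious sampler always outputs a blueprint of length $q$ for a graph $G\in\mathcal G(N,\Delta)$, and that*
$$(2R+1)\,n\le N/\Delta^7.\tag{1}$$
*Then a plain network generates exactly the distribution of $G$. It has $T=O((R+1)\log N+q+\Delta^{15})$ layers and size polynomial in $s$ and $T$.*

*Proof.* Every node stores its role and the indices mentioned below. Nodes with nothing to communicate send zero, so aggregation by OR delivers the intended messages.

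Call the initial node $z$. Suppose that some neighbors of $z$ carry $k$-bit addresses. We *route* them as follows. Split $z$, with an intra-link, into a node still called $z$ and a *router*. The router takes over the chosen neighbors, and $z$ keeps the others. Then split all routers $k$ times. In the $d$th of these layers, both children of a router are linked to $z$. Every other neighbor is linked to the child selected by the $d$th bit of its address.

After these $k+1$ layers there are $n$ routers. Router $i$ is adjacent precisely to $z$ and to the chosen nodes with address $i$.

**Step 1. Computing on a shallow tree.** Routing the empty set produces a star with $n$ leaves. These are the machines.

To simulate round $r$, first compute and broadcast the global OR by two message layers through $z$. Split machine $i$ into two leaves of $z$ that carry its state, with addresses $i$ and $\pi_r(i)$. Route all these leaves. Router $i$ now has two leaves, carrying the states of machines $i$ and $\pi_r^{-1}(i)$. It reads them in separate fields, draws coins, and computes the new state.

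In two more layers, split router $i$ into three neighbors of $z$. One has no other neighbor and becomes the new machine $i$. Each of the other two keeps one leaf, forming a pendant path of two nodes. These *spent legs* remember $i$ and their serial numbers $2r-1$ and $2r$. They stay at $z$ during later rounds.

After $R$ rounds, the machines hold a blueprint with exactly the sampler's distribution. For each $i$ there are $2R$ spent legs. All remaining layers are deterministic.

**Step 2. Reusing the leftover nodes.** Route all neighbors of $z$ by their index $i$. Router $i$ reads the records held by machine $i$. By (1), their number $p_i$ satisfies
$$p_i\ge\lfloor p/n\rfloor\ge2R+1.$$

Split router $i$ into copies numbered $1,\dots,p_i$, all adjacent to $z$, by repeatedly halving the interval of indices. This takes at most $\lceil\log N\rceil$ layers. Spent leg $j$ follows copy $j$, and the machine follows copy $2R+1$. Each copy keeps one record.

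Each copy now heads a pendant path of one, two or three nodes. In two layers, extend the shorter paths to three nodes by splitting their last nodes with intra-links. The graph then consists of $z$ and exactly $p$ pendant paths, which we call *carriers*. The head of carrier $c$ holds the record of cell $c$.

**Step 3. Growing the graph of cells.** For $t=q,\dots,0$, we maintain the following invariant. The current graph is $H_t$, with carrier $c$ attached to the node that contains cell $c$. This holds for $t=q$, with $z$ as the only node of $H_q$.

For $t\ge1$, every head sends the instruction of its node of $H_t$. Each such node has at least one carrier, and all its carriers send the same string. Their OR is therefore its instruction.

Split the nodes as instructed. Link two resulting nodes exactly when one lists the other. Link each head to the child named in its record. Each decision depends only on the features of one node or of the two ends of an edge. Since $H_t$ is obtained from $H_{t-1}$ by a separated step, this is a plain unpooling layer. It establishes the invariant for $t-1$. At $t=0$, the graph is $H^+$.

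**Step 4. Unfolding the cells.** In two message layers, each head copies its record to the other three nodes of its cell. Now reverse the steps of Lemma A.4. The record determines when a node splits, which vertices of $G$ its children represent, and the neighbors of these vertices. Link two resulting nodes exactly when an edge of $G$ joins their vertex sets. This decision is again local. At the end, each node represents one vertex of $G$ and reads its label from the record.

In all four steps, the nodes split in one layer are pairwise nonadjacent and the connectivity rule holds. The layer count follows by addition. Each rule is composed of the sampler's circuits and polynomial-time operations on the stored data, which gives the size bound. ∎

## C PROOFS OF THE THEOREMS

### C.1 Proof of Theorem 3.1

**From algorithms to networks.** Run the algorithm, and replace its output by $P_N$ if it is not in $\mathcal G(N,\Delta)$. Find the centers as a maximal independent set of the sixth power of the graph. Compute the cells, the graph $H$ and its coloring. All of this is efficient by (F1).

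Run the algorithm of Lemma A.3(b) independently $\lceil\log^aN\rceil$ times. If some trial succeeds, use Lemma A.2 to compute a blueprint, padded to a fixed polylogarithmic length $q$. Otherwise use the blueprint of $P_N$. The second case has probability at most $2^{-\log^aN}$.

By (F2), the whole computation is an oblivious sampler with $R=\operatorname{polylog}N$ rounds and $P$ machines, where $N\le P\le N\operatorname{polylog}N$. Each of its permutations is the identity or flips one address bit. We arrange that machine $c$ ends with the record of cell $c$.

Let $n$ be the largest power of two satisfying (1). Let machine $i$ simulate all the original machines congruent to $i$ modulo $n$. Flipping an address bit is then either internal to these blocks or an exchange of whole blocks. So the number of rounds is unchanged, and the circuit size stays polylogarithmic because $P/n\le\operatorname{polylog}N$. Proposition B.1 gives the network.

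**From networks to algorithms.** Store the current graph as lists of nodes and edges. Each layer can be simulated by evaluating its circuits, sorting by endpoint, and performing prefix computations.

Abort if there are more than $N$ nodes or more than $\Delta N/2$ edges. Neither count can decrease, so an aborted run could not have ended in $\mathcal G(N,\Delta)$. The simulation is therefore efficient, and its error is at most that of the network. ∎

### C.2 Proof of Theorem 3.3

We first give an efficient parallel algorithm with the required range. Use the coins to guess a graph, an accepting computation of the recognizer on it, and at most $D(D+1)$ forest moves for its graph of cells.

Check that the graph lies in $\mathcal G(N,\Delta)$ and that the moves are legal and end in one node. Check consecutive steps of the guessed computation locally. Check its memory accesses by sorting them by address and time, and comparing each read with the preceding access or the initial contents.

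If all checks pass, output a blueprint of the guessed graph. Otherwise output the blueprint of $P_N$. By Lemmas A.2 and A.3(a), we may fix the length $q=O(\log N)$, and the possible graphs are exactly those of $\mathcal C_N\cup\{P_N\}$.

It remains to reduce the number of rounds to a constant. Let $m$ be a power of two with $\log N\le m<2\log N$. Let $k$ be the largest integer with $9m2^k\le N/\Delta^7$. As in §C.1, implement the algorithm on a hypercube of $2^k$ machines, with polylogarithmic circuit size and number of rounds. The *history* of a machine, meaning all its states and coins, has polylogarithmic length.

Use $n=m2^k$ new machines $(i,d)$, with $0\le i<2^k$ and $0\le d<m$, numbered $i+2^kd$. They run four rounds.

1. Machine $(i,d)$ guesses a history for machine $i$. It checks the initial state and all transitions that involve no communication.
2. It sends the history to $(i,\,d+1\bmod m)$, and checks that the history it receives equals its own.
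3. For $d<k$, it exchanges histories with $(i',d)$, where $i'$ is $i$ with bit $d$ flipped. It checks all transitions that use dimension $d$.
4. All machines learn the OR of their error flags. If there is no error, each takes its records from the final state in its history. Otherwise each computes its records of the explicit blueprint of $P_N$.

No error occurs exactly when the guesses describe one execution of the hypercube algorithm. Every execution is guessed with positive probability. Thus the range is unchanged, and (1) holds with $R=4$. Proposition B.1 gives $T=O(\log N)$.

For the converse, guess the network's coins and an isomorphism onto the input graph. Simulate the network as in §C.1, and check the connectivity rule using guessed common neighbors. ∎

### C.3 A Cut Lemma

Identify each node by its *address*, the sequence of child indices that leads to it. A *run* is the full sequence of featured graphs. For this definition, let the process continue after any violation of the connectivity rule.

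A *$\kappa$-cut* of a run assigns each node at each time to one of three classes $A$, $B$, $S$, subject to the following conditions.

- No edge joins $A$ to $B$.
- Message layers preserve classes, and the children of a node in $A$ or $B$ inherit its class.
- The initial node is in $S$, and at most $\kappa$ nodes are in $S$ at any time.

The *$A$-view* lists, at all times, the nodes of $A$ and their incident edges, with addresses and features. The *$B$-view* is defined in the same way.

**Lemma C.1.** *Let $\mu$ be a distribution on labeled trees, and suppose that $\operatorname{key}(G)$ is uniform on $\{0,1\}^b$ under $\mu$, with $b\ge8$. Suppose there are functions $f,g$ such that every run with output $G$ in the support of $\mu$ has a $\kappa$-cut satisfying*
$$f(A\text{-view})=g(B\text{-view})=\operatorname{key}(G).$$
*If the network generates $\mu$ with error at most $1/2$, then $\kappa WT=\Omega(b)$.*

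*Proof.* Call these runs *good*, and fix one such cut for each. The *transcript* of a good run records, layer by layer:

- the features of the nodes in $S$ and of the edges between them;
- in an unpooling layer, the classes of the children of nodes in $S$;
- in a message layer, for each node in $S$, the aggregate of its messages from $A$ and the aggregate of its messages from $B$.

The parent of a node in $S$ is in $S$. Hence the addresses of the nodes in $S$, and the edges between them, are determined by the earlier part of the transcript. By Lemma A.1(a), every graph in a good run is a tree, so there are fewer than $\kappa$ such edges at any time. The number $K$ of transcripts therefore satisfies $\log K=O(\kappa WT)$.

Fix a transcript $\tau$. Take the $A$-view of one good run with this transcript and the $B$-view of another. By induction on the layers, they combine with $\tau$ into a run. Indeed, an update of a node in $A$ or an incident edge uses only the $A$-view and $\tau$, and similarly for $B$. The inputs to all other updates, including the full aggregate at each node of $S$, are determined by $\tau$. Distinct pairs of views give distinct runs, since a run and $\tau$ determine all the classes.

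The probability of the combined run is a product over its independent draws. Each factor depends on $\tau$ and at most one view. So these probabilities form a product measure on pairs of views, of total mass at most one. Normalize its two factors and push them forward by $f$ and $g$. We obtain probability distributions $\alpha_\tau,\beta_\tau$ on $\{0,1\}^b$ with
$$\Pr(\text{good run, transcript }\tau,\text{ key }y)\le\alpha_\tau(y)\,\beta_\tau(y).$$

Let $Y$ be the set of keys $y$ with $\alpha_\tau(y)>1/(4K)$ for some $\tau$. Then $|Y|\le4K^2$, and
$$\Pr(\text{good run with key outside }Y)\le\sum_\tau\sum_y\frac{\beta_\tau(y)}{4K}=\frac14.$$
Under $\mu$, the corresponding event has probability at least $1-4K^22^{-b}$. An error of at most $1/2$ thus forces $K^2\ge2^b/16$, which proves the claim. ∎

### C.4 Proof of Theorem 3.2

Take a path of $\ell=\lceil N/(\Delta-1)\rceil$ nodes. Attach $N-\ell\ge N/2$ leaves to it, at most $\Delta-2$ per path node. Let $m$ be the largest power of two with $m\le N/2$, and put $b=m/4$.

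By Linnik's theorem, there is a prime $r\equiv1\pmod m$ with $r\le m^{O(1)}$. Fix $\omega\in\mathbb F_r$ of order $m$. Draw a polynomial $Q$ of degree less than $b$ whose coefficients are independent fair bits. These bits are the key. Label $m$ fixed leaves by $(i,Q(\omega^i))$ for $0\le i<m$, and leave the other labels blank. The fast Fourier transform samples this distribution exactly and efficiently.

Consider a run with such an output. Let $v$ be a median labeled leaf in the lexicographic order of addresses. Put in $S$ the node $v$, the nodes of the path, and all their ancestors. The final descendants of any other node either all precede $v$ or all follow it. Assign that node to $A$ or $B$ accordingly.

The attached leaves are pairwise nonadjacent, and every edge has a descendant edge in the output. Hence no edge joins $A$ to $B$. This is a $\kappa$-cut with $\kappa=\ell+1=O(N/\Delta)$.

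Each view contains at least $m/2-1\ge b$ evaluations of $Q$ at distinct points, and so determines the key. Lemma C.1 gives $WT=\Omega(b/\kappa)=\Omega(\Delta)$. ∎

### C.5 Proof of Theorem 3.4

**Parts (a) and (c).** Let $b=\lfloor N/4\rfloor$, and take the first $b$ labels as the key. Consider a run whose output is in the support of $\sigma_N$, and number the positions of the output path $1,\dots,N$.

Choose $\theta\in\{b+1,\dots,N-b\}$. Put a node in $A$ if all its final descendants have positions less than $\theta$, in $B$ if all have positions greater than $\theta$, and in $S$ otherwise. An edge between two nodes forces them to have adjacent final descendants, so no edge joins $A$ to $B$. Each view determines the key, which is read from the free end of its part of the path.

If children are always joined by an intra-link, the final descendants of each node form an interval. Then $S$ has exactly one node at every time, and Lemma C.1 proves (c).

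For (a), suppose that two nodes are at distance $d\ge0$ before an unpooling layer. Their children are then at distance at most $3d+2$: lift the $d$ edges of a path, and use at most two edges at each of its $d+1$ nodes. It follows that, when $j$ unpooling layers remain, the final descendants of a node lie in an interval of at most $3^j$ positions. There are at most $2^{L-j}$ nodes at that time.

Choose $\theta$ uniformly among its $M\ge N/2$ possible values. The expected number of nodes in $S$, summed over all values of $j$, is at most
$$\sum_{j\ge0}2^{L-j}\min\{1,3^j/M\}\le5\cdot2^LM^{-\log_32}.$$
The inequality follows by summing the geometric series on the two sides of $j=\log_3M$. Thus some $\theta$ gives a $\kappa$-cut with $\kappa=O(2^LN^{-\log_32})$. Lemma C.1 yields
$$WT\,2^L=\Omega(N^{1+\log_32})=\Omega(N^\gamma).$$

**Part (b).** We describe a pooling sequence that treats the two halves of the path symmetrically.

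*Folding each half.* After $t$ steps, a half consists of a *spine* path of $3^{k-t}$ nodes, each the root of a hanging tree of depth at most $t$. To take a step, divide the spine into consecutive triples and merge the outer two nodes of each triple. The merged nodes form the new spine, and each middle node hangs from its merged neighbor.

In the first $j$ steps, also apply Lemma A.1(b) within each hanging tree, omitting any pair that contains the root. Let $s_t$ be the largest size of a hanging tree after $t$ steps. Then $s_0=1$ and $s_{t+1}\le\frac32s_t+2$ for $t<j$, so $s_j\le5(3/2)^j$. Call the graph after these $j$ steps $J$. Each of its halves has at most $5\cdot3^k/2^j$ nodes, and each node represents at most $2^j$ positions.

After $k$ steps, each half is a rooted tree of depth at most $k$, and the two roots are adjacent. The non-spine nodes of $J$ have undergone no further merges.

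*Reducing the depth.* Put $g=\lceil\sqrt k\rceil$ and classify the nodes of each half by $\lfloor\log(\text{subtree size})/g\rfloor$. A connected component of one class has fewer than $2^g$ leaves, because the subtrees below these leaves are disjoint. So it has at most $(k+1)2^g$ nodes. Contract all these components in $O(\sqrt k)$ steps by Lemma A.1(b). The class index is monotone along every path from the root, so the resulting trees have depth $O(\sqrt k)$.

*Identifying the halves.* Merge the two roots, and then merge mirror images one level at a time. Each such pair has a common neighbor in the preceding level. After $O(\sqrt k)$ steps we obtain a tree $U$ with at most $5\cdot3^k/2^j$ nodes. Contract $U$ by Lemma A.1(b). The total number of steps is
$$L\le k+k\log3-j+O(\sqrt k)=\gamma\log N-j+O(\sqrt{\log N}).$$

The network reverses this fixed sequence. Each node stores its address, and the rules look up the required splits and links.

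It remains to deliver the labels. Assign each position to its ancestor in $J$ if that ancestor is not on the spine. Otherwise assign it to the adjacent middle node from step $j$. Each non-spine node of $J$ receives at most $2^{j+1}$ positions. Each node of $U$ contains at most $(k+1)2^g$ of these nodes from either half. It is therefore responsible for at most $2^{j+O(\sqrt k)}$ mirror pairs of positions.

When the network reaches $U$, one message layer draws a fair bit for each mirror pair at the responsible node. The bits are passed down to the assigned nodes of $J$. There, a second message layer hands each spine node the bits of its own positions. From then on, every node carries the bits of the positions that it represents. The output has distribution $\sigma_N$, the width is at most $2^{j+O(\sqrt k)}$, and $T=L+2$. ∎
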